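# Bounded Tame Processes of Change Without Approximate Cycles Have Finite Length

Claude

*Autonomous unpublished manuscript*

**Abstract** Motivated by agents whose preferences move with their status quo, we ask when a process of worthwhile changes must settle if no objective function is available. Suppose that the admissible changes form a bounded relation in $\mathbb R^n$ which is tame, that is, definable in a polynomially bounded o-minimal structure (for instance, semialgebraic). We prove that, if no cycle appears when both ends of each change are moved by a small fixed fraction of its length, then the lengths of all chains of changes are uniformly bounded. No Lyapunov function, Kurdyka–Łojasiewicz inequality, continuity or transitivity is assumed. As a consequence, bounded dual descent sequences converge for smooth tame variable preferences without improvement cycles. We also obtain a closing lemma that contains Łojasiewicz's theorem on gradient trajectories: an analytic vector field on $\mathbb R^n$ with a bounded trajectory of infinite length admits closed polygons that follow it up to an arbitrarily small angle.

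**Keywords** Worthwhile change · Variable preferences · Dual descent · Finite length · Closing lemma · O-minimal structure

**Mathematics Subject Classification** 90C26 · 37B35 · 03C64 · 91B08

## 1 Introduction

In Behavioral Sciences, the preferences of an agent often shift with the position that the agent occupies, so that no fixed payoff measures progress. This paper asks when such an agent must nevertheless settle.

The question comes from Bento, Cruz Neto, Soubeyran and Sousa Júnior [1]. Within the variational rationality approach [2], they interpret descent methods as processes of tension reduction. They prove that bounded dual descent sequences have finite total cost when the objective has the Kurdyka–Łojasiewicz (KL) property. They also point to variable and multidimensional preferences, and ask how anything can stay in the end when everything moves. Their proof cannot reach this case, because it charges the cost of each step to the decrease of one fixed function.

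An obvious obstacle to settling is a cycle of worthwhile changes. We show that, for bounded tame data, approximate cycles are the only obstacle. Let $W$ be a bounded tame set of changes $(x,y)$. Enlarge it by allowing both $x$ and $y$ to move by $\varepsilon\|y-x\|$. Theorem 3.1 states:

*If the enlarged relation has no cycle for some $\varepsilon>0$, then the chains of $W$ have uniformly bounded length.*

The following comparisons place this result.

(i) The theorems of Łojasiewicz [3] and Kurdyka [4], and their versions for algorithms [1,5–7], start from a function with the KL property. So do recent results on subgradient sequences [8] and on spherical length [9], where the function is definable. Results on gradient-like fields [10,11] require a Lyapunov function that satisfies both an angle condition and a KL inequality. We show that the inequality is unnecessary when the field is tame.

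(ii) The closest finite length theorem without an objective that we know is that of Daniilidis and Drusvyatskiy [12] on tame sweeping processes. It uses a one-parameter family of sets, whose parameter plays the role of the payoff. No such parameter is given here.

(iii) The opposition between approximate cycles and Lyapunov functions is classical; see Conley [13] and, for cone fields, [14,15]. That theory gives no bound on length near rest points. Without tameness, no such bound holds (Remark 3.1).

(iv) For variable preferences, Ekeland-type principles [16] require from the outset that advantages pay for costs linearly, while full convergence in [17] rests on convexity. We use acyclicity, a standard rationality requirement [18,19].

(v) Our proof is an induction on dimension that merges many short changes into one long change. It borrows Shepherdson's crossing tables [20] and the subsequence argument of Dickson's lemma. The idea that small perturbations make reachability tractable appears in [21].

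The result has limits. The length bound is not explicit, and we obtain no rate for the distance to the limit. Our application to dual descent requires smoothness, so it does not contain the nonsmooth theorem of [1].

Section 2 collects the tame geometry that we need. Section 3 proves the main theorem. Section 4 applies it to variable preferences, and Sect. 5 compares it with the KL approach to algorithms and flows. Section 6 concludes.

## 2 Preliminaries on Tame Geometry

Fix a polynomially bounded o-minimal structure on the real field, and call its definable sets and maps *tame*. Semialgebraic sets form one such structure. Globally subanalytic sets form another, in which restrictions of analytic maps to closed balls are tame. We freely use $C^1$ cell decomposition, definable choice, and the inequality $\dim(\overline Y\setminus Y)<\dim Y$; see [22]. Polynomial boundedness enters only through the following preparation theorem.

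**Theorem 2.1** ([23]) *Let $\varphi:\mathbb R^{j-1}\times\mathbb R\to\mathbb R$ be tame and $\gamma>0$. Then $\mathbb R^j$ is covered by finitely many tame sets, on each of which*
$$\varphi(u,s)=a(u)\,|s-\zeta(u)|^{r}\,\upsilon(u,s),$$
*with $r\in\mathbb R$, tame functions $a,\zeta$, and $|\upsilon-1|<\gamma$.*

**Definition 2.1** A *$j$-sheet* is a bounded tame set $Y\subset\mathbb R^n$ which is the graph of a $C^1$ map $U\to\Pi^\perp$ with derivative of norm at most $1/4$. Here $\Pi$ is a $j$-dimensional subspace and $U$ is open in $\Pi$. Two points of $Y$ are *joined* if the segment between their projections lies in $U$.

A bounded tame set of dimension at most $j$ is a finite disjoint union of $j$-sheets and a set of dimension less than $j$. To see this, first cut its regular $j$-dimensional part into pieces whose tangent spaces are close to a fixed $\Pi$. Then decompose each piece into cells, in orthonormal coordinates that begin with those of $\Pi$.

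Suppose that $\tilde y$ and $y$ are joined, and move from $\tilde y$ at unit speed along the lifted segment. The velocity makes an angle smaller than $\pi/3$ with the chord to $y$. Hence *the distance to $y$ decreases at rate at least $1/2$.*

**Lemma 2.1** *Let $Y$ be a $j$-sheet with $j\ge1$, let $E\subset Y\times\,]0,+\infty[$ be bounded and tame, and let $\eta>0$. There are $c>0$ and a nonempty compact tame set $Z$, of dimension less than $j$, with the following property. If $y,\tilde y\in Y$ and $\|\tilde y-y\|\le c\operatorname{dist}(y,Z)$, then:*

(i) *$y$ and $\tilde y$ are joined;*

(ii) *whenever $(y,t)\in E$, there is $(\tilde y,\tilde t)\in E$ with $|\log(\tilde t/t)|\le\eta$.*

*Proof* Let $\varphi:\Pi\to[0,+\infty[$ be tame. Apply Theorem 2.1 with respect to each coordinate. Let $Z_0$ be the closure of the union of the boundaries of the pieces and the graphs of the functions $\zeta$. Then $\dim Z_0<j$.

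If $\|u'-u\|\le c'\operatorname{dist}(u,Z_0)$ with $c'<1$, connect $u$ to $u'$ by changing one coordinate at a time. Each of these segments lies in one piece of the corresponding preparation. On it, $|s-\zeta|\ge(1-c')\operatorname{dist}(u,Z_0)$. For small $\gamma$ and $c'$, it follows that
$$e^{-\eta/2}\varphi(u)\le\varphi(u')\le e^{\eta/2}\varphi(u).$$

Write $E$ as a finite union of tame sets whose fibers over $Y$ are intervals. Apply the above to the indicator function of $U$ and to the endpoints of these intervals, extended by zero where the fiber is empty. Let $Z_0$ now denote the union of the resulting sets. Then (i) and (ii) hold whenever $\|\tilde y-y\|\le c'\operatorname{dist}(\pi y,Z_0)$, where $\pi$ is the projection onto $\Pi$.

Finally, let $Z$ be the closure of $(\overline Y\setminus Y)\cup(Y\cap\pi^{-1}Z_0)$. Lift the segment from $\pi y$ to a nearest point of $Z_0$, until it ends or leaves $U$. The lift ends in $Z$, so $\operatorname{dist}(y,Z)\le2\operatorname{dist}(\pi y,Z_0)$. Take $c=c'/2$. □

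## 3 Worthwhile Changes and Approximate Cycles

As in [1], the cost of a change is measured by a quasi-distance $q$, that is, a distance which need not be symmetric. It need not be tame either. We keep the following assumption throughout.

**Assumption 3.1** For some $\beta_1,\beta_2>0$ and all $x,y$, we have $\beta_1\|x-y\|\le q(x,y)\le\beta_2\|x-y\|$.

**Definition 3.1** A *process* on $X\subset\mathbb R^n$ is a set $W$ of pairs $(x,y)\in X\times X$ with $x\neq y$. A *chain* of $W$ is a finite or infinite sequence with $(x^k,x^{k+1})\in W$ for all $k$. Its *cost* is $\sum_kq(x^k,x^{k+1})$. A *cycle* is a chain with $x^m=x^0$ for some $m\ge1$.

For $0<\varepsilon<1/2$, let $W^\varepsilon$ be the process formed by the pairs $(x',y')\in X\times X$ such that
$$\|x'-x\|\le\varepsilon\|y-x\|\quad\text{and}\quad\|y'-y\|\le\varepsilon\|y-x\|\qquad\text{for some }(x,y)\in W. \tag{1}$$
The cycles of $W^\varepsilon$ are the *approximate cycles* of $W$ with error $\varepsilon$.

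**Remark 3.1** Excluding exact cycles does not ensure convergence. On $\{u\in\mathbb C:|u|=1\}\times\,]0,1/2]$, consider the semialgebraic map
$$(u,r)\mapsto\Big(\frac{1+\mathrm ir}{|1+\mathrm ir|}\,u,\;r-r^2\Big).$$
It has no cycle, since $r$ decreases. But $r_k\sim1/k$, so $u_k$ turns forever.

Tameness cannot be dropped either. A $C^\infty$ function may have a bounded gradient trajectory that does not converge [5]. The process attached to its negative gradient in the proof of Theorem 5.2 then has chains of unbounded length, and no approximate cycle with small error.

### 3.1 Networks and Words

The induction needs a more flexible object than a process. A *node* is a triple $p=(i,y,t)$, with a *label* $i$ in a finite set, a *position* $y\in\mathbb R^n$ and a *height* $t>0$. The height records the current scale of the motion.

For nodes with the same label, let $D(p,p')$ be the distance for the hyperbolic metric $(\|dy\|^2+dt^2)/t^2$. For different labels, put $D=+\infty$. When the labels agree,
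$$D\le\Big|\log\frac{t'}t\Big|+\frac{\|y'-y\|}t,\qquad\Big|\log\frac{t'}t\Big|\le D,\qquad\|y'-y\|\le(e^D-1)t. \tag{2}$$

**Definition 3.2** A *network* is a tame set $\mathcal A$ of pairs of nodes $(p,p^+)$, called *arrows*, with *tail* $p$ and *head* $p^+$. We require that positions and heights be bounded and that, for some $K\ge1$,
$$\|y^+-y\|\le Kt,\qquad|\log(t^+/t)|\le K.$$
The *dimension* of $\mathcal A$ is that of its set of positions.

An *$\varepsilon$-path* is a sequence of arrows $(p_k,p_k^+)$, $1\le k\le m$, with $D(p_k^+,p_{k+1})\le\varepsilon$ for $k<m$. It is *closed* if also $D(p_m^+,p_1)\le\varepsilon$. A *path* is a $0$-path, and its *weight* is the sum of the heights of its tails. The network is *acyclic* if it has no closed $\varepsilon$-path for some $\varepsilon>0$.

**Lemma 3.1** *The paths of an acyclic network have bounded weight in each of the following cases:*

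(a) *its heights are bounded away from zero;*

(b) *its nodes satisfy $\operatorname{dist}(y,Z)\le\kappa t$ for some $\kappa$ and some nonempty compact tame set $Z$, and paths have bounded weight in every acyclic network of dimension at most $\dim Z$.*

*Proof* Suppose that there is no closed $\varepsilon$-path.

(a) Finitely many sets of $D$-diameter at most $\varepsilon$ cover the nodes. A path has at most one tail in each of them.

(b) Let $z(y)$ be a tame choice of a nearest point of $Z$. Partition the closed ball of radius $\kappa$ into finitely many tame pieces of diameter at most $\gamma\le1$. Replace each node $(i,y,t)$ by $((i,Q),z(y),t)$, where $Q$ is the piece containing $(y-z(y))/t$. This gives a network of dimension at most $\dim Z$, and sends paths to paths of the same weight. By (2), two nodes whose images are within $\gamma$ are themselves within $(4+2\kappa)\gamma$. Hence the new network is acyclic when $\gamma$ is small. □

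We shall describe paths locally by words. An *alphabet* is a finite set $\mathcal F$ in which each $\alpha$ carries two labels $i_\alpha,i_\alpha^+$, a vector $v_\alpha$ and a number $r_\alpha$, with $\|v_\alpha\|,|r_\alpha|\le K$. Let closed, possibly empty, intervals $J_\alpha\subset\mathbb R$ be given.

A *$\delta$-word from $(i,\sigma)$ to $(i',\sigma')$* is a nonempty sequence of *letters* $(\alpha_k,s_k)$, $1\le k\le m$, such that
$$i_{\alpha_1}=i,\qquad i^+_{\alpha_k}=i_{\alpha_{k+1}}\ \ (k<m),\qquad i^+_{\alpha_m}=i',$$
$$|s_1-\sigma|\le\delta,\qquad\operatorname{dist}(s_k,J_{\alpha_k})\le\delta,\qquad|s_{k+1}-s_k-r_{\alpha_k}|\le\delta,$$
where $s_{m+1}:=\sigma'$. The number $s_k$ stands for the logarithm of a height. The *weight* and the *displacement* of the word are
$$S=\sum_ke^{s_k},\qquad V=\sum_ke^{s_k}v_{\alpha_k}.$$
The *levels* are $0$, $\sigma$, $\sigma'$ and the finite endpoints of the $J_\alpha$. A *gap* is an open interval between consecutive levels. The next lemma says that a long gap can be made longer at almost no cost.

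**Lemma 3.2** *Fix an alphabet, $\Lambda\ge1$ and $\gamma\in\,]0,1/2]$. There is $N$ with the following property. Consider a $\delta$-word with $\delta\le1/2$ and $S\le\Lambda$, and a gap in $]-\infty,0]$ of length at least $N$. Lower all the levels below this gap by some $\Delta\ge N$. Then the new data admit a $(\delta+2\gamma)$-word with*
$$|S'-S|\le2\Lambda\gamma,\qquad\|V'-V\|\le2K\Lambda\gamma.$$

*Proof* Round each $s_k$ to the nearest point of $\gamma\mathbb Z$. This gives a $(\delta+\gamma)$-word, and changes $S$ and $V$ by at most $\Lambda\gamma$ and $K\Lambda\gamma$. Consecutive values of $s$ differ by at most $R:=K+1$.

*Crossing tables.* Consider the directed graph whose vertices are the letters $(\alpha,s)$ such that $s\in\gamma\mathbb Z$ and $J_\alpha$ contains the gap. Draw an edge from $(\alpha,s)$ to $(\alpha',s')$ when $i_\alpha^+=i_{\alpha'}$ and $|s'-s-r_\alpha|\le\delta+\gamma$. This graph is invariant under translation by $\gamma$, and only finitely many such graphs can occur.

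For $\ell\in\gamma\mathbb N$ with $\ell>2R$, consider the strip $0\le s\le\ell$, with margins $[0,R]$ and $[\ell-R,\ell]$. Let $\mathcal R_\ell$ record which margin vertices can be reached from which inside the strip, each vertex being located relative to its own end of the strip. There are finitely many possible tables.

The table $\mathcal R_\ell$ determines $\mathcal R_{\ell+\gamma}$. Indeed, a walk between margin vertices of the longer strip consists of vertices of its top row and of walks between margin vertices of the shorter strip. The tables are therefore eventually periodic. Fix $\ell$ and $P>0$, valid for all the graphs, with $\mathcal R_{\ell+kP}=\mathcal R_\ell$ for all $k\in\mathbb N$.

*Choice of a window.* Let $\gamma'>0$. If $N$ is large, the lower half of the gap contains many disjoint windows $[h,h+\ell]$, with $h\in\gamma\mathbb Z$, at distance greater than $R$ from the ends of the gap. Choose one such that $e^h\le\gamma'$ and the letters of the word in it have total weight at most $\gamma'$.

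Split the word into maximal segments lying above, inside or below the window. The first and last letters are outside the window, and the word cannot jump over it. Each inside segment is a walk in our graph which begins and ends in the margins. If there are $\nu$ inside segments, then $\nu e^h\le\gamma'$, and there are at most $\nu+1$ lower segments.

*The new word.* Keep the upper segments. Let $k=\lceil\Delta/P\rceil$. Replace each inside segment by a walk without repeated vertices in the strip of length $\ell+kP$, with the same ends in the margins. Map this strip onto $[h-\Delta,h+\ell]$, by translations on the margins and affinely in between. The slope lies in $[1-P/N,1]$, so for large $N$ the tolerance grows by at most $\gamma$. Each new segment has weight at most $\kappa e^h$, where
$$\kappa=|\mathcal F|\,e^\ell/(1-e^{-\gamma/2}).$$

By loop erasure, write each lower segment as $c_1x_1c_2x_2\cdots c_\mu x_\mu$. Here the $x_l$ are distinct letters, and each $c_l$ is empty or begins with $x_l$. Thus $c_l$ can be repeated. Lower all these letters by $\Delta$, and write each $c_l$ exactly $\lfloor e^\Delta\rfloor$ times. The contribution of $c_l$ to $S$ and $V$ is multiplied by a factor in $[1-e^{-N},1]$. The letters $x_l$ of one segment have total weight at most $\kappa e^h$.

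The result is a $(\delta+2\gamma)$-word for the new data. These operations change $S$ by at most $(1+3\kappa)\gamma'+2\Lambda e^{-N}$, and $V$ by at most $K$ times as much. It remains to choose $\gamma'$ small and then $N$ large. □

### 3.2 Convergence Analysis

**Proposition 3.1** *In an acyclic network, the weights of paths are bounded.*

*Proof* Let $\mathcal A$ have dimension $j$ and no closed $\varepsilon$-path, with $\varepsilon\le1$. Assume the result in smaller dimensions. By merging strings of short arrows, we shall build an acyclic network $\mathcal A'$ to which Lemma 3.1 applies. The main difficulty is to keep $\mathcal A'$ tame, since the number of arrows merged is unbounded.

Below, $C$ denotes constants that depend only on $K$. We first fix $\eta$, small in terms of $\varepsilon$ and $K$. We then choose $\mathcal F$, $Z$ and $c_0$, then $M$, and finally $c$.

*Step 1: local homogeneity.* Splitting labels according to a finite tame partition of the positions preserves paths and creates no closed $\varepsilon$-path. We may thus assume that the positions with label $i$ lie in a set $Y_i$ which is a $j$-sheet or a bounded tame set of dimension less than $j$.

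Partition $\mathcal A$ into tame families $\mathcal A_\alpha$, indexed by an alphabet $\mathcal F$. We require that the arrows of $\mathcal A_\alpha$ go from label $i_\alpha$ to label $i_\alpha^+$ and satisfy
$$\|y^+-y-tv_\alpha\|\le\eta t,\qquad|\log(t^+/t)-r_\alpha|\le\eta. \tag{3}$$
By cell decomposition, we may also require that the heights of the tails of $\mathcal A_\alpha$ over any position form an interval.

If $j\ge1$, apply Lemma 2.1 to the set of tails and to the set of heads of each family, whenever that set lies over a sheet. Let $Z$ be a nonempty compact tame set of dimension less than $j$ which contains all the resulting sets and all the $Y_i$ of dimension less than $j$. Put $d=\operatorname{dist}(\cdot,Z)$. If $j=0$, each sheet is a point; put $Z=\emptyset$ and $d\equiv1$.

For $z\notin Z$, let $B_z$ and $B_z'$ be the closed balls about $z$ of radii $c_0d(z)$ and $2c_0d(z)$. For small $c_0$, the function $\log d$ oscillates by at most $\eta$ on $B_z'$. Moreover, the conclusions of Lemma 2.1 hold for any two points of a sheet that lie in $B_z'$. Set
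$$M_0=\frac{e\,|\mathcal F|}{1-e^{-\eta}},\qquad M_1=\frac{4M_0}{1-e^{-\eta}},\qquad M=\frac{8KM_1}\eta,\qquad\rho=c\,d.$$
Choose $c>0$ so small that $CMc\le c_0$ for each constant $C$ that occurs below. Points within $CM\rho(z)$ of $z$ then lie in $B_z$.

Let $J_\alpha(z)$ be the closed convex hull of the numbers $\log t$, taken over all tails of $\mathcal A_\alpha$ with position in $B_z$, intersected with $]-\infty,1+\log\rho(z)]$. Say that an arrow *fits* $(\alpha,s)$ if it belongs to $\mathcal A_\alpha$ and its tail satisfies $|\log t-s|\le11\eta$. Its displacement $y^+-y$ is then within $C\eta e^s$ of $e^sv_\alpha$. We claim:

(H) *If $\operatorname{dist}(s,J_\alpha(z))\le6\eta$, then every point of $Y_{i_\alpha}\cap B_z$ is the tail position of an arrow that fits $(\alpha,s)$. Every point of $Y_{i_\alpha^+}\cap B_z$ is the head position of such an arrow.*

Indeed, the log-heights of the tails over the given point form an interval. By Lemma 2.1, it comes within $\eta$ of every log-height of a tail over $B_z$, hence within $8\eta$ of $s$. An arrow obtained in this way has height at most $C\rho(z)$, so its head lies over $B_z'$. Lemma 2.1, applied to heads, replaces it by an arrow with the prescribed head position. By (3), this changes the log-height of the tail by at most $3\eta$. This proves (H).

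Call a pair of nodes $p=(i,y,t)$, $p'=(i',y',t')$ *admissible* if $y\in Y_i\setminus Z$ and $y'\in Y_{i'}$. Let $\mathcal L(\delta,\Lambda)$ be the set of admissible pairs for which the intervals $J_\alpha(y)$ admit a $\delta$-word from $(i,\log t)$ to $(i',\log t')$ with
$$\|y'-y-V\|\le\delta S,\qquad\rho(y)/\Lambda\le S\le\Lambda\rho(y). \tag{4}$$

*Step 2: words give approximate paths.* Let $(p,p')\in\mathcal L(6\eta,12M)$. Let $\tilde p=(i,\tilde y,\tilde t)$ satisfy
$$\tilde y\in Y_i,\qquad\|\tilde y-y\|\le\frac{\eta\rho(y)}{12M},\qquad|\log(\tilde t/t)|\le\eta. \tag{5}$$
We claim that some $\varepsilon/3$-path of $\mathcal A$ starts within $\varepsilon/3$ of $\tilde p$ and ends within $\varepsilon/3$ of $p'$.

Let $(\alpha_k,s_k)_{k\le m}$ be a word for $(p,p')$, and put $t_k=e^{s_k}$. All the points constructed below are within $CS$ of $y$, so they lie in $B_y$.

Using (H) backward, choose arrows $a_m,\dots,a_1$ that fit the letters, where $a_k$ goes from position $u_k$ to position $u_{k+1}$ and $u_{m+1}=y'$. By (4) and (5), $\|u_1-\tilde y\|\le C\eta S$.

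Now proceed forward from $w_1=\tilde y$. Given $w_k\in Y_{i_{\alpha_k}}$, move along this sheet toward $u_k$ for a length $\varepsilon t_k/10$. If $u_k$ is reached, finish with $a_k,\dots,a_m$. Otherwise, use (H) to take an arrow that fits $(\alpha_k,s_k)$ from the point reached, and let $w_{k+1}$ be its head position. In the second case,
$$\|w_{k+1}-u_{k+1}\|\le\|w_k-u_k\|-\varepsilon t_k/20+C\eta t_k.$$
If this case occurred for every $k$, summation would give $0\le C\eta S-\varepsilon S/20$, which is false for small $\eta$. So the construction finishes with $a_m$. By (2), every junction, including the two at the ends, has size at most $\varepsilon/5+C\eta\le\varepsilon/3$.

*Step 3: a tame set of pairs.* We claim that some tame set $\mathcal D$ satisfies
$$\mathcal L(3\eta,6M)\subset\mathcal D\subset\mathcal L(6\eta,12M). \tag{6}$$

For an admissible pair, divide all heights and displacements by $\rho(y)$. Membership in $\mathcal L(\delta,\Lambda)$ then depends only on:

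- the *discrete data*, namely the two labels and which $J_\alpha(y)$ are empty or unbounded;
- the normalized levels, of which there are at most $2|\mathcal F|+3$;
- the vector $w=(y'-y)/\rho(y)$.

The exponentials of the levels are tame functions of the pair. For pairs in $\mathcal L(3\eta,6M)$, the levels are at most $K+3$ and $w$ is bounded.

Take $\gamma>0$ small, and let $N>K+3$ be given by Lemma 3.2 with $\Lambda=12M$. For $\mathbf p\in\mathcal L(3\eta,6M)$, list its levels in nondecreasing order. Let $\mathcal N(\mathbf p)$ consist of the admissible pairs with the same discrete data, with vector within $\gamma$ of $w$, and with the following property. For any two consecutive entries of the list, their difference $g$ for $\mathbf p$ and the corresponding difference $g'$ for the other pair satisfy
$$|g'-g|\le\gamma,\qquad\text{or}\qquad g\ge N\ \text{ and }\ g'\ge g+N.$$
These conditions compare ratios of tame functions with constants. Hence $\mathcal N(\mathbf p)$ is tame.

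Consider a pair in $\mathcal N(\mathbf p)$. The gaps of the second kind lie below $0$. Starting from a word for $\mathbf p$, enlarge them one at a time by Lemma 3.2. Adjusting the remaining differences moves each level by at most $(2|\mathcal F|+2)\gamma$. The total changes in the tolerance, in $S$ and in $V$ tend to zero with $\gamma$, uniformly in $\mathbf p$. Since the normalized weight is at least $1/(6M)$, a small $\gamma$ gives $\mathcal N(\mathbf p)\subset\mathcal L(6\eta,12M)$.

Finitely many sets $\mathcal N(\mathbf p)$ cover $\mathcal L(3\eta,6M)$. Otherwise, this set would contain a sequence with $\mathbf p_l\notin\mathcal N(\mathbf p_k)$ whenever $k<l$. Along a subsequence, the discrete data and the order of the list are constant, $w$ converges, and every difference $g$ converges in $[0,+\infty]$. Then $\mathbf p_l\in\mathcal N(\mathbf p_k)$ for $k$ large and $l$ much larger, a contradiction. The union of a finite cover satisfies (6).

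*Step 4: the new network.* Call an arrow of $\mathcal A$ *low* if its tail satisfies $t<\rho(y)$. Call a node with a label of $\mathcal A$ *high* if $t\ge\rho(y)/(2e^K)$. Both ends of an arrow that is not low are high, because
$$\rho(y^+)\le\rho(y)+cKt\le2t\le2e^Kt^+.$$

Use the elements of $\mathcal F$ as additional labels. A *station* is a node $(\alpha,y,\rho(y))$, where $y\notin Z$ is a tail position of $\mathcal A_\alpha$. It *represents* the node $(i_\alpha,y,\tau_\alpha(y))$, where
$$\tau_\alpha(y)=\min\big\{\rho(y),\ \sup\{t:(i_\alpha,y,t)\text{ is a tail of }\mathcal A_\alpha\}\big\}.$$
By Step 1, $\log\tau_\alpha$ oscillates by at most $\eta$ on each $B_z$. A high node represents itself.

Let $\mathcal A'$ consist of the arrows of $\mathcal A$ that are not low, together with all pairs of stations or high nodes whose representatives form a pair in $\mathcal D$. For a pair of the second kind, both heights are comparable with $\rho(y)$, and the positions differ by at most $CM\rho(y)$. Thus $\mathcal A'$ is a network. All its nodes satisfy $d(y)\le2e^Kt/c$.

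Suppose that $\mathcal A'$ has a closed $\varepsilon'$-path. For each of its arrows, let $\tilde p$ be the representative of the preceding head. If $\varepsilon'$ is small enough, then (5) holds for every arrow of the second kind. Step 2 replaces that arrow by an $\varepsilon/3$-path of $\mathcal A$ which starts within $\varepsilon/3$ of $\tilde p$ and ends within $\varepsilon/3$ of the representative of its head. An arrow of the first kind is already such a path. Concatenation gives a closed $\varepsilon$-path of $\mathcal A$, which is impossible.

So $\mathcal A'$ is acyclic. Its paths have bounded weight, by Lemma 3.1(a) if $j=0$ and by Lemma 3.1(b) if $j\ge1$.

*Step 5: paths of $\mathcal A$ give paths of $\mathcal A'$.* Take a path of $\mathcal A$. Let its $k$th arrow belong to $\mathcal A_{\alpha_k}$, with tail at position $y_k$ and height $e^{s_k}$. Attach to it the letter $(\alpha_k,s_k)$.

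Consider a maximal run of low arrows, and cut it into successive *blocks*. A block starting at position $z$ is *complete*, and ends, as soon as its weight reaches $M\rho(z)$. It stays in $B_z$ and has weight at most $(M+2)\rho(z)$. Only the last block of the run can be incomplete.

Call a collection of letters *separated* if any two with the same $\alpha$ differ by more than $\eta$ in $s$. A separated collection with $s\le1+\log\rho(z)$ has weight at most $M_0\rho(z)$. Hence each complete block contains indices $k<l$ with $\alpha_k=\alpha_l$ and $|s_k-s_l|\le\eta$. Choose them with $l-k$ minimal. The string $u$ of the letters $k,\dots,l-1$ is then separated.

We use $u$ to make a detour through a station. Let $u_\lambda$ be $u$ with $\lambda$ added to each $s$. Put
$$\lambda^*=\min_{k\le h<l}\big(\log\tau_{\alpha_h}(y_h)-s_h\big)\ge0,$$
and let $h$ attain the minimum. Let $0=\lambda_0<\dots<\lambda_\mu=\lambda^*$ consist of $0$ and the positive numbers of the form $\lambda^*-\nu\eta$, $\nu=0,1,\dots$. Just before letter $k$, insert
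$$u_{\lambda_0}u_{\lambda_1}\cdots u_{\lambda_\mu}\cdots u_{\lambda_1}u_{\lambda_0}. \tag{7}$$
Consecutive letters match within $3\eta$. If $B_z$ contains the block, the choice of $\lambda^*$ keeps every inserted letter in its interval $J_\alpha(z)$. Moreover, $u_\lambda$ has weight at most $e^{\lambda-\lambda^*}M_0\rho(z)$, so (7) has weight at most $M_1\rho(z)$.

Cut the sequence just before the copy of letter $h$ in $u_{\lambda^*}$. That copy is $(\alpha_h,\log\tau_{\alpha_h}(y_h))$. Associate with this cut the station $(\alpha_h,y_h,\rho(y_h))$, and note that $\|y_h-y_k\|\le KM_0\rho(z)$.

Perform this operation only in the even-numbered blocks that are followed by a complete block. The run is thereby divided into *pieces*. Each piece involves at most four blocks, and each piece adjacent to a cut contains a complete block. Discard any piece containing the first or the last arrow of the whole path. Both ends of every other piece are stations or high nodes.

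Let such a piece go from position $z$ to position $z'$. Its blocks lie in $B_z$, and its letters form a $3\eta$-word between the representatives of its ends, with $S\le6M\rho(z)$. There are two cases.

- If it is adjacent to a cut, then $S\ge M\rho(z)/2$. By (3) and the bounds above,
$$\|z'-z-V\|\le\eta S+4KM_1\rho(z)\le2\eta S.$$
- Otherwise, it contains no inserted letter and starts at a high node. Then $S\ge\rho(z)/(2e^K)\ge\rho(z)/(6M)$ and $\|z'-z-V\|\le\eta S$.

In both cases, the representatives form a pair in $\mathcal L(3\eta,6M)\subset\mathcal D$. Replacing each piece by the pair of its ends therefore gives a path of $\mathcal A'$, possibly empty.

A piece has weight at most $12e^KM$ times the height of its new tail. The discarded pieces have total weight at most $12M\sup\rho$, the supremum being taken over the positions. The result now follows from Step 4. □

We can now prove the main result.

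**Theorem 3.1** *Let $X\subset\mathbb R^n$ be bounded and tame, and let $W$ be a tame process on $X$. Suppose that $W^\varepsilon$ has no cycle for some $\varepsilon\in\,]0,1/2[$. Then there is $L<+\infty$ such that every chain of $W$ satisfies*
$$\sum_kq(x^k,x^{k+1})\le L.$$
*In particular, every infinite chain converges in $\mathbb R^n$.*

*Proof* Define a network with labels $\uparrow$ and $\downarrow$, positions in $X$, heights in $]0,\operatorname{diam}X]$, and the following arrows:

(a) $(\uparrow,x,h)\to(\downarrow,y,h)$, where $(x,y)\in W$ and $h=\|y-x\|$;

(b) $(\downarrow,x,t)\to(\downarrow,x,t')$, where $t/4\le t'\le t/2$;

(c) $(\downarrow,x,t)\to(\uparrow,x,t)$;

(d) $(\uparrow,x,t)\to(\uparrow,x,t')$, where $2t\le t'\le4t$.

Every finite chain of $W$ gives a path whose weight is at least its length. Indeed, between steps of lengths $h$ and $h'$, one can descend to height $\min\{h,h'\}/2$, change label, and ascend.

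Put $\gamma=\varepsilon/6$, and suppose that there is a closed $\gamma$-path. Along successive arrows of type (b), heights are multiplied by at most $e^\gamma/2<2/3$. Along those of type (d), they are multiplied by at least $3/2$. So the path contains arrows of types (a) and (c), and these alternate.

Let $(x_k,y_k)$ be the changes given by its arrows of type (a), with lengths $h_k$. Let $z_k\in X$ be the position of the arrow of type (c) that precedes the $k$th change. By (2), each junction moves the position by at most $2\gamma$ times either of its two heights. Summing geometric series gives
$$\|z_k-x_k\|\le6\gamma h_k,\qquad\|z_{k+1}-y_k\|\le6\gamma h_k.$$
Thus $(z_k)$ is a cycle of $W^\varepsilon$, a contradiction. The network is acyclic, and Proposition 3.1 and Assumption 3.1 complete the proof. □

**Corollary 3.1** *For a tame process $W$ on a bounded tame set $X$, the following statements are equivalent.*

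(i) *For some $\varepsilon$, the process $W^\varepsilon$ has no cycle.*

(ii) *For some $\varepsilon$, every infinite chain of $W^\varepsilon$ converges.*

(iii) *For some $\varepsilon$, there is a bounded function $\Phi:X\to\mathbb R$ with $q(x,y)\le\Phi(x)-\Phi(y)$ for all $(x,y)\in W^\varepsilon$.*

*Proof* Telescoping shows that (iii) implies (ii). A repeated cycle does not converge, so (ii) implies (i). Assume (i). The process $W'=W^{\varepsilon/3}$ is tame, and $(W')^{\varepsilon/3}\subset W^\varepsilon$. Let $\Phi(x)$ be the supremum of the costs of the chains of $W'$ that start at $x$. This function is bounded by Theorem 3.1, and satisfies (iii) on $W'$. □

## 4 Variational Rationality and Variable Preferences

Variational rationality distinguishes weak resistance to change, where advantages pay for a quadratic cost, from strong resistance, where they pay for the cost itself. Statement (iii) above is the Caristi inequality that expresses strong resistance. So a bounded tame process without approximate cycles behaves as if it faced strong resistance, for a payoff that can be recovered from its changes.

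Consider first an ordinal model. Write $y\succ x$ when the agent located at $x$ prefers $y$. For example, several criteria $F$ and a variable cone $\mathcal K(x)$ give the relation $F(x)-F(y)\in\operatorname{int}\mathcal K(x)$. Say that a change $(x,y)$ has *margin* $\varepsilon$ if $y'\succ x'$ for all $x',y'\in X$ satisfying the two inequalities in (1). If $X$ is bounded and tame, and $\succ$ is tame and has no cycle, Theorem 3.1 bounds the cost of all chains of changes with a fixed margin.

For dual descent, such a margin is automatic. Let $X$ be a closed ball, and let $f(x,y)$ be the dissatisfaction at $y$ as judged from the status quo $x$. Assume that $f$ is tame and differentiable in $y$ on a neighborhood of $X\times X$. Assume also that $g=\nabla_yf$ is Lipschitz on $X\times X$. An *improvement cycle* is a sequence $x_0,\dots,x_m=x_0$ in $X$, $m\ge1$, with $f(x_k,x_{k+1})<f(x_k,x_k)$ for every $k<m$.

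**Method 4.1** Fix $a,b>0$ and $0<\bar\lambda\le\tilde\lambda$. Given $x^k\in X$, select $\lambda_k\in[\bar\lambda,\tilde\lambda]$ and $x^{k+1}\in X$ such that
$$\max\Big\{\frac a{\lambda_k}q^2(x^k,x^{k+1}),\ b\lambda_k\|g(x^k,x^{k+1})\|^2\Big\}\le f(x^k,x^k)-f(x^k,x^{k+1}).$$

When $f$ does not depend on its first argument, this is the smooth case of [1, Method 3.1].

**Theorem 4.1** *Under the above assumptions, suppose that there is no improvement cycle. Then there is $L$ such that every sequence generated by Method 4.1 satisfies*
$$\sum_kq(x^k,x^{k+1})+\sum_k\|g(x^k,x^k)\|\le L.$$
*Every infinite such sequence converges to a point $\bar x$ with $g(\bar x,\bar x)=0$, and $\min_{k\le N}\|g(x^k,x^k)\|\le L/(N+1)$.*

*Proof* Write $h=y-x$ and
$$A(x,y)=f(x,x)-f(x,y)=-\int_0^1\langle g(x,x+sh),h\rangle\,ds.$$
Put $\kappa=\frac12\min\{a\beta_1^2/\tilde\lambda,\,b\bar\lambda\}$. Every nonzero step belongs to the tame process
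$$W=\{(x,y)\in X\times X:x\ne y,\ A(x,y)\ge\kappa(\|h\|^2+\|g(x,y)\|^2)\}.$$
Let $\ell$ be a Lipschitz constant of $g$ in each argument. For $(x',y')$ as in (1), the integral formula gives
$$|A(x',y')-A(x,y)|\le4\ell\varepsilon\|h\|^2+2\varepsilon\|h\|\big(\|g(x,y)\|+\ell\|h\|\big)\le(6\ell+1)\varepsilon\big(\|h\|^2+\|g(x,y)\|^2\big).$$
Hence $A>0$ on $W^\varepsilon$ when $\varepsilon<\kappa/(6\ell+1)$. So $W^\varepsilon$ has no cycle, and Theorem 3.1 bounds the first sum.

Every step also satisfies $\kappa\|g(x,y)\|^2\le A(x,y)\le\|h\|(\|g(x,y)\|+\ell\|h\|)$. Therefore $\|g(x,y)\|$, and then $\|g(x,x)\|$, is at most a constant times $\|h\|$. The remaining assertions follow. □

## 5 Comparison with the Kurdyka–Łojasiewicz Approach

A KL proof begins by finding a merit function. For tame Lipschitz algorithms, the following alternative needs none.

**Theorem 5.1** *Let $X$ be bounded and tame, and let $T:X\to X$ be tame and Lipschitz. Either the orbits of $T$ have uniformly bounded length, or for every $\delta>0$ there is a nonconstant periodic sequence in $X$ with*
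$$\|x^{k+1}-T(x^k)\|\le\delta\|x^{k+1}-x^k\|\quad\text{for all }k.$$

*Proof* Apply Theorem 3.1 to $W=\{(x,T(x)):T(x)\ne x\}$. If $\ell$ is a Lipschitz constant of $T$, every $(x',y')\in W^\varepsilon$ satisfies
$$\|y'-T(x')\|\le\frac{(1+\ell)\varepsilon}{1-2\varepsilon}\|y'-x'\|.\qquad\square$$

For flows, say that a regular $C^1$ curve or an oriented polygon *follows* a vector field *within angle* $\theta$ if its tangents make angles at most $\theta$ with the field.

**Theorem 5.2** *Let $\Omega\subset\mathbb R^n$ be bounded, open and tame, and let $v:\Omega\to\mathbb R^n\setminus\{0\}$ be continuous and tame. Let $0\le\theta<\theta'\le\pi/2$. Suppose that no closed polygon in $\Omega$ follows $v$ within angle $\theta'$. Then the regular $C^1$ curves in $\Omega$ that follow $v$ within angle $\theta$ have uniformly bounded length.*

*Proof* Let $W$ consist of the pairs $x\ne y$ with the following two properties. The closed ball about $x$ of radius $2\|y-x\|$ lies in $\Omega$. Throughout this ball, the angle between $y-x$ and $v$ is at most $(\theta+\theta')/2$.

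This process is tame. For small $\varepsilon$, a cycle of $W^\varepsilon$ would be a closed polygon in $\Omega$ following $v$ within angle $\theta'$. So Theorem 3.1 applies. By uniform continuity, every sufficiently fine polygon inscribed in a compact arc of one of the given curves is a chain of $W$. □

**Corollary 5.1**

(i) *Suppose that an analytic vector field on $\mathbb R^n$ has a bounded trajectory of infinite length. Then, for every $\theta'>0$, some closed polygon avoids the zeros of the field and follows it within angle $\theta'$.*

(ii) *Let $\Omega$ and $v$ be as in Theorem 5.2. Suppose that some $C^1$ function $\Phi$ and some $\sigma\in\,]0,1]$ satisfy*
$$\langle\nabla\Phi,v\rangle\le-\sigma\|\nabla\Phi\|\,\|v\|<0\quad\text{on }\Omega.$$
*Then the trajectories of $v$ in $\Omega$ have uniformly bounded length.*

*Proof* For (i), apply Theorem 5.2 with $\theta=0$, taking for $\Omega$ an open ball that contains the trajectory, with the zeros of the field removed. For (ii), take $\theta=0$ and $0<\theta'<\arcsin\sigma$. Then $\Phi$ decreases strictly along every polygon that follows $v$ within angle $\theta'$, so no such polygon is closed. □

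For analytic $\Phi$ and $v=-\nabla\Phi$, part (ii) is Łojasiewicz's theorem. In general, unlike in [10,11], $\Phi$ need not be tame or satisfy any gradient inequality. Its only role is to exclude approximate cycles.

## 6 Conclusions

We have shown that a bounded tame process of change has uniformly finite cost, unless it has approximate cycles with arbitrarily small relative error. This explains how an agent can stay in the end although preferences move at every step, provided that those preferences are tame and acyclic and that changes are worthwhile with a fixed margin. For smooth preferences, the two conditions of dual descent supply that margin.

We leave three questions open. Does Theorem 3.1 hold in o-minimal structures that are not polynomially bounded? Can the payoff in Corollary 3.1 be chosen tame? Which further assumptions give a rate for the distance to the limit?
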